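# On the approximation of generalised linear complementarity problems by coercive quadratic programs

Claude

*Autonomous unpublished manuscript*

Let $A$ be an $n\times n$ matrix and $S$ a closed, convex cone in $R^n$. For each vector $q$, the generalised linear complementarity problem asks for a $z$ with

$$Az-q\in S^*,\quad z\in S,\quad \langle Az-q,z\rangle=0 .$$

We determine when these problems can all be replaced, up to a small error, by one coercive quadratic program in nonnegative variables. The vector $q$ is to enter the program linearly, and only in its linear term. A fixed linear map, followed by projection onto $S$, is to carry *every* Kuhn-Tucker point to a solution for a right-hand side within $\varepsilon\|q\|$ of $q$.

For any $\varepsilon$ with $0<\varepsilon<1$, such a program exists if, and only if, $A$ belongs to the class $J$ of Parida and Sahoo and has degree $1$ or $-1$. No symmetry or monotonicity of $A$ is assumed. The same condition is necessary for any continuous reduction to a variational inequality on a compact, convex set. The error cannot always be removed: we give a positive $4\times4$ matrix for which $\varepsilon=0$ is impossible. The size of the program has no polynomial bound unless the polynomial hierarchy collapses.

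## 1. Introduction

Fix an $n\times n$ matrix $A$ and a closed, convex cone $S\subset R^n$ with polar cone $S^*$. We study the systems

$$Az-q\in S^*,\quad z\in S,\quad \langle Az-q,z\rangle=0 \tag{1.1}$$

for all $q\in R^n$ together.

Karamardian proved that (1.1) is always solvable when $S$ is pointed and $A$ is strictly $S$-copositive [11], and when $S=R^n_+$ and $A$ is regular [12]. Parida and Sahoo [14] considered the class $J$, now usually written $R_0$, of matrices for which $z=0$ is the only solution when $q=0$. They obtained solvability for all $q$ under the hypothesis

> (PS) $S$ is pointed, $A\in J$, and for some $p\in\operatorname{int}S^*$ the only solution for $q=-p$ is $z=0$.

Their proof reduces (1.1) to a variational inequality on a compact, convex set and applies the theorem of Hartman and Stampacchia [9]. It was later understood that a $J$-matrix has a topological degree, and that any nonzero degree gives solvability; see Howe and Stone [10], Gowda [8], and Facchinei and Pang [4].

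A second approach replaces (1.1) by a minimisation problem all of whose stationary points are solutions. This is immediate for symmetric $A$. For $S=R^n_+$, Cottle, Pang and Venkateswaran [1] showed that minimising $\langle Az-q,z\rangle$ over the feasible set has this property for all $q$ exactly when $A$ is row sufficient. Facchinei and Soares [5] showed that the Fischer-Burmeister merit function has it when the principal minors of $A$ are nonnegative. Both results give exact solutions, but each concerns one particular formula, and neither allows a negative principal minor.

Here we ask how far the two approaches can reach when the formula may be chosen freely and auxiliary variables are allowed. We show that, if an arbitrarily small relative error is permitted, they reach the same matrices: the $J$-matrices of degree $\pm1$ (Theorem 4.3). The minimisation problem can be taken to be

$$\text{minimise}\quad \tfrac12y^TBy-y^TEq\quad\text{subject to}\quad y\ge0,$$

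with $B$ symmetric and strictly copositive. The matrices $B$ and $E$ depend on $A$, $S$ and the error, but not on $q$. For any other matrix, even one for which (1.1) is always solvable, neither approach can keep the relative error below $1$. The construction also applies to arbitrary continuous families of Brouwer fixed point problems over a compact set of parameters (Corollary 4.4).

In Section 5 we show that the two approaches differ when exact solutions are required. We also give a conditional lower bound for the size of the program.

## 2. Notations and definitions

Norms are euclidean, and $\Sigma$ is the unit sphere in the space of the vectors $q$. As in [14],

$$S^*=\{w:\langle w,z\rangle\ge0\text{ for all }z\in S\},$$

and $A$ is *strictly $S$-copositive* if $z^TAz>0$ for $0\ne z\in S$.

A map $g$ is called *homogeneous* if it is continuous and $g(tx)=tg(x)$ for $t\ge0$. If a homogeneous map $g:R^n\to R^n$ vanishes only at $0$, then it is proper, and $\deg g$ denotes its Brouwer degree. We use the standard properties of the degree [4, 13].

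Let $\Pi_S$ be the nearest-point projection onto $S$. The *normal map* [15] of $A$ is

$$f(x)=A\Pi_Sx+x-\Pi_Sx .$$

The pairs $(z,w)\in S\times S^*$ with $\langle z,w\rangle=0$ are exactly the pairs $(\Pi_Sx,\ \Pi_Sx-x)$. Hence the solutions of (1.1) correspond, by $z=\Pi_Sx$, to the solutions of $f(x)=q$. In particular, $A\in J$ if, and only if, $f$ vanishes only at $0$. We then put $\deg A=\deg f$.

A vector $x$ is an *$\varepsilon$-solution* for $q$ if

$$\|f(x)-q\|\le\varepsilon\|q\| .$$

Then $\Pi_Sx$ solves (1.1) for a right-hand side within $\varepsilon\|q\|$ of $q$. The zero vector is always a $1$-solution.

A *model of accuracy $\varepsilon$* for (1.1) consists of a closed, convex cone $T\subset R^m$ and matrices $B,E,P$ with the following property: for every $q$, and every $y$ satisfying

$$By-Eq\in T^*,\quad y\in T,\quad\langle By-Eq,y\rangle=0, \tag{2.1}$$

the vector $Py$ is an $\varepsilon$-solution for $q$. The model is *quadratic* if $B$ is symmetric and strictly $T$-copositive. In that case (2.1) describes the Kuhn-Tucker points of the coercive program

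$$\text{minimise}\quad\theta_q(y)=\tfrac12y^TBy-y^TEq\quad\text{subject to}\quad y\in T. \tag{2.2}$$

A *potential* is a function $\Phi:R^m\times R^l\to R$ with Lipschitz gradient such that $\Phi(ty,tq)=t^2\Phi(y,q)$ for $t\ge0$, and $\Phi(y,0)>0$ for $y\ne0$. The point $y$ is *stationary for $q$* if $\nabla_y\Phi(y,q)=0$. A potential is coercive in $y$, uniformly for bounded $q$. Since

$$\langle\nabla_y\Phi(y,0),y\rangle=2\Phi(y,0)>0\quad(y\ne0),$$

the map $\nabla_y\Phi(\cdot,0)$ has degree $1$, and stationary points satisfy $\|y\|\le c\|q\|$ for a constant $c$.

A *Brouwer family* is a homogeneous map $G:R^k\times R^l\to R^k$ such that, for some $\rho>0$, $G(x,q)=x$ whenever $\|x\|\ge\rho\|q\|$. By Brouwer's theorem, each $G(\cdot,q)$ has a zero with $\|x\|\le\rho\|q\|$.

## 3. Preliminary results

For a graph $\Gamma$, let $d(\Gamma)=\sum(-1)^{|I|}$, the sum being over all independent sets $I$, including the empty set.

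**LEMMA 3.1.** *(a) If $A$ is strictly $S$-copositive, or satisfies* (PS)*, then $A\in J$ and $\deg A=1$.*

*(b) Let $A_\Gamma$ have diagonal entries $-1$, entries $2$ at adjacent pairs of vertices of $\Gamma$, and zeros elsewhere. Over the nonnegative orthant, $A_\Gamma\in J$ and $\deg A_\Gamma=d(\Gamma)$.*

Proof. *(a)* This is standard. In the first case the matrices $(1-t)A+tI$, $0\le t\le1$, are strictly $S$-copositive and so lie in $J$. The normal map of $I$ is the identity. In the second case $-p$ is the only solution of $f(x)=-p$, and $f$ is the identity near it.

*(b)* Let $z$ solve (1.1) with $q=-\tau(1,\dots,1)^T$, where $\tau\in\{0,1\}$. On the support of $z$,

$$z_i=\tau+2\sum_{j\sim i}z_j .$$

Suppose the support contains an edge. Among the ends of such edges choose $i$ with $z_i$ least. Then $z_i\ge2z_i>0$, which is impossible. So the support is independent, and $z_i=\tau$ on it.

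Taking $\tau=0$ gives $A_\Gamma\in J$. For $\tau=1$ there is exactly one solution for each independent set $I$. The corresponding $x$ has no zero component, and the Jacobian determinant of $f$ there is $(-1)^{|I|}$. ∎

**REMARK 3.2.** The abstract of [14] asserts solvability for all $A\in J$, but the further hypothesis in its Theorem 4.2 cannot be dropped. For the $J$-matrix $\begin{bmatrix}-2&2\\-1&2\end{bmatrix}$ of [14, Remark 3.2] and $q=(1,0)^T$, feasibility forces $z_2>z_1\ge0$. Then both $z_2$ and $(Az-q)_2$ are positive.

**LEMMA 3.3.** *Let $G:R^m\times R^n\to R^m$ and $\psi:R^m\times R^n\to R^n$ be homogeneous, with $m\ge1$. Suppose that $G(\cdot,0)$ vanishes only at $0$ and has degree $1$, and that*

$$\|f(\psi(y,q))-q\|<\|q\|\quad\text{whenever } G(y,q)=0,\ q\ne0 .$$

*Then $A\in J$, the map $M=(G,\psi)$ vanishes only at $0$, and $\deg A=\deg M=\pm1$.*

Proof. For $0\le t\le1$, the maps

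$$\bigl(G(y,q),\ (1-t)f(\psi(y,q))+tq\bigr)\qquad\text{and}\qquad\bigl(G(y,tq),\ q\bigr)$$

vanish only at the origin. Hence $(\mathrm{id}\times f)\circ M$ vanishes only at the origin and has degree $1$. In particular $M$ vanishes only at the origin.

Let $W$ be the set of unit vectors of $R^{m+n}$ at which $\mathrm{id}\times f$ is not zero. The map of the unit sphere induced by $(\mathrm{id}\times f)\circ M$ factors through $W$. If $A\notin J$, then $W$ is a proper open subset of the sphere. Its homology group $H_{m+n-1}(W)$ is then zero, which forces the degree to be $0$. Therefore $A\in J$, and the product rule gives $\deg A\cdot\deg M=1$. ∎

**LEMMA 3.4.** *If $A\in J$ and $\deg A=\pm1$, there is a Brouwer family $G:R^n\times R^n\to R^n$ such that*

$$\|G(x,q)\|=\|f(x)-q\|\quad\text{whenever }\|G(x,q)\|<\|q\| .$$

Proof. Choose an orthogonal matrix $U$ with $\det U=\deg A$, so that $Uf$ has degree $1$. By Hopf's theorem, self-maps of a sphere of positive dimension are homotopic when their degrees agree [13]. Hence there is a homotopy $H_s$ of homogeneous maps with

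$$H_0=Uf,\qquad H_1=\mathrm{id},\qquad\|H_s(x)\|\ge c\|x\|$$

for some $c>0$. For $n=1$ the linear homotopy serves.

Put $s=\min\{1,\max\{0,\ c\|x\|/(2\|q\|)-1\}\}$ for $q\ne0$, and $s=1$ for $q=0$. Define

$$G(x,q)=H_s(x)-(1-s)Uq .$$

This map is homogeneous, and equals $x$ when $\|x\|\ge4\|q\|/c$. If $s>0$, then $\|G\|\ge c\|x\|-\|q\|\ge\|q\|$. If $s=0$, then $G=U(f(x)-q)$. ∎

**LEMMA 3.5.** *If $B$ is symmetric and strictly $T$-copositive, there is a potential whose stationary points, for every $q$, are the solutions of* (2.1).

Proof. Take $\nu>\|B\|$ and form the Moreau envelope

$$\Phi(v,q)=\min_{y\in T}\bigl(\theta_q(y)+\tfrac\nu2\|y-v\|^2\bigr).$$

By strong convexity the minimiser $y(v,q)$ is unique and Lipschitz, and $\nabla\Phi=(\nu(v-y),\,-E^Ty)$. The equality $y(v,q)=v$ holds exactly when $v$ satisfies (2.1). Homogeneity is clear, and strict copositivity gives $\Phi(v,0)>0$ for $v\ne0$. ∎

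The next lemma is needed only in Section 5.

**LEMMA 3.6.** *Let $\Phi$ be a potential, fix vectors $q^*$ and $e$, and put $\Phi_t=\Phi(\cdot,q^*+te)$. Let $W$ be a bounded open set. Suppose that $\Phi_0$ has no stationary point on $\partial W$, and that $\Phi_t$ has none in $\overline W$ for small $t\ne0$. Then, for all small $\tau>0$, the map $(y,t)\mapsto\nabla\Phi_t(y)$ on $\overline W\times[-\tau,\tau]$ is homotopic to a map without zeros, through maps having no zeros on the boundary of $W\times(-\tau,\tau)$.*

Proof. Let $\varphi_t^s$ be the flow of $-\nabla\Phi_t$ at time $s$. The *loss* along an arc of this flow is the decrease of $\Phi_t$ along it.

By compactness there is a $\kappa>0$ such that, for small $t$, every arc of duration $1$ that begins or ends on $\partial W$ has loss at least $\kappa$. The same is then true of every arc of duration at least $2$ that meets $\partial W$.

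By coercivity, for small $t$ the forward trajectories from $\overline W$ stay in one bounded set. Take $\tau$ so small that $|\Phi_t-\Phi_\tau|<\kappa/2$ on this set for $|t|\le\tau$. For $t=\pm\tau$ the gradient is bounded away from zero on $\overline W$. So there is a $\sigma\ge2$ such that, for $t=\pm\tau$, every trajectory starting in $\overline W$ meets $\partial W$ by time $\sigma$.

First use the homotopy

$$\bigl(y-\varphi_t^s(y)\bigr)/s,\qquad0<s\le\sigma,$$

which extends continuously by $\nabla\Phi_t(y)$ at $s=0$. Its only zeros are the stationary points, so none lies on the boundary. Then use

$$\bigl(y-\varphi_\tau^s(\varphi_t^\sigma(y))\bigr)/\sigma,\qquad0\le s\le\sigma .$$

A zero of this map gives an arc from $y$ to $y'=\varphi_t^\sigma(y)$ and a second arc from $y'$ back to $y$. Their losses are nonnegative and have sum

$$(\Phi_t-\Phi_\tau)(y)-(\Phi_t-\Phi_\tau)(y')<\kappa .$$

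So the first arc misses $\partial W$. It follows that $y\notin\partial W$, $t\ne\pm\tau$, and $y'\in W$. If $s=\sigma$, the second arc would meet $\partial W$ and lose at least $\kappa$. Thus the final map has no zeros. ∎

We shall also need the following case of the holonomic approximation theorem.

**THEOREM 3.7** [3, Theorem 1.2.1]. *Let $L$ be a finite subcomplex, of positive codimension, of a smooth triangulation of $R^N$. Let $a:R^N\to R$ and $b:R^N\to R^N$ be continuous, and let $\delta>0$. Then there are a diffeomorphism $h$ of $R^N$, moving each point by less than $\delta$, and a smooth function $\phi$ defined near $h(L)$, such that*

$$|\phi-a|<\delta\quad\text{and}\quad\|\nabla\phi-b\|<\delta\quad\text{on }h(L).$$

**REMARK 3.8.** Theorem 3.7 is due to Eliashberg and Mishachev; continuous data reduce to smooth data by approximation. The idea of confining unwanted critical points to small pieces also underlies their theory of wrinkles [2]. Hopf's theorem is used in a way related to Lemma 3.4 by Govindan, Laraki and Pahl [7], who make an equilibrium of index $+1$ unique by enlarging a game. Fearnley, Goldberg, Hollender and Savani [6] reduce the search for approximate stationary points of a smooth function to quadratic programming. Their starting point is already a gradient problem, whereas ours is not.

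## 4. Reduction of the complementarity problem

We first replace a Brouwer family by a potential. The gradient will imitate $G$ only on the walls of a fine grid. Unwanted stationary points are then trapped in small cells, and all those in one cell can be assigned the same approximate zero of $G$.

**THEOREM 4.1.** *Let $G:R^k\times R^l\to R^k$ be a Brouwer family and let $\varepsilon>0$. There is a potential $\Phi(x,u,q)$ on $R^{2k}\times R^l$ such that $\|G(x,q)\|\le\varepsilon\|q\|$ whenever $(x,u)$ is stationary for $q$.*

Proof. Put $\eta=\varepsilon/4$, let $\rho$ be the constant belonging to $G$, and let

$$X=\{(u,q):\|u\|\le\rho+1,\ q\in\Sigma\}.$$

Choose $0<\delta<\eta$ so that the values of $G$ differ by less than $\eta$ at any two points of $X$ at distance at most $3\delta$.

*The walls.* Take a cubical grid in $R^{k+l}$ whose cubes have diameter $\delta$. Consider the finitely many closed cubes $Q$ within distance $\delta$ of $X$, and let $L$ be the union of their boundaries. Apply Theorem 3.7 with

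$$a(u,q)=\tfrac12\|u\|^2,\qquad b(u,q)=(G(u,q),0).$$

The cells $h(Q)$ cover $X$ and have diameter at most $3\delta$. Using a cut-off, extend $\phi$ smoothly to $R^{k+l}$ without changing it near $h(L)$.

Let $\chi:R^k\to[0,1]$ be smooth, equal to $1$ for $\|u\|\le\rho$ and to $0$ for $\|u\|\ge\rho+1$, with $\|\nabla\chi\|\le2$. On $R^k\times\Sigma$ put

$$\Phi_1(u,q)=\tfrac12\|u\|^2+\chi(u)\bigl(\phi(u,q)-\tfrac12\|u\|^2\bigr).$$

Since $G(u,q)=u$ wherever $\chi(u)\ne1$,

$$\nabla_u\Phi_1-G=\chi\,(\nabla_u\phi-G)+\bigl(\phi-\tfrac12\|u\|^2\bigr)\nabla\chi .$$

Therefore

$$\|\nabla_u\Phi_1-G\|\le3\eta\quad\text{on }h(L)\cap X. \tag{4.1}$$

*The assignment.* Let $Z$ be the set of $(u,q)\in R^k\times\Sigma$ with $\nabla_u\Phi_1=0$. It is a compact subset of $X$. Call a cube $Q$ *remote* if $\|G\|>3\eta$ throughout $h(Q)\cap X$.

For a remote cube, (4.1) shows that $Z_Q=Z\cap h(Q)$ lies in $h(\operatorname{int}Q)$. These finitely many sets $Z_Q$ are therefore disjoint, and each is both open and closed in $Z$.

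For each nonempty $Z_Q$, choose a point $(u_Q,q_Q)$ in it and a zero $x_Q$ of $G(\cdot,q_Q)$, with $\|x_Q\|\le\rho$. Define $\psi_0=x_Q$ on $Z_Q$. Since $\|q-q_Q\|\le3\delta$ there, we have $\|G(x_Q,q)\|<\eta$.

Every other point $(u,q)$ of $Z$ lies in a cell whose cube is not remote, and so has $\|G(u,q)\|<4\eta$. At these points define $\psi_0(u,q)=u$.

The map $\psi_0$ is continuous on $Z$. By Tietze's theorem and uniform approximation, there is a smooth, compactly supported $\psi:R^k\times\Sigma\to R^k$ with

$$\|G(\psi(u,q),q)\|<\varepsilon\quad\text{on }Z. \tag{4.2}$$

*The output variable.* Let $m_0=\max\|\psi\|$. Choose a smooth, compactly supported $\beta:R^k\to[0,1]$ with $\beta(x)=1$ for $\|x\|\le m_0$ and $m_0\|\nabla\beta\|<1$. Put

$$\Phi_2(x,u,q)=\tfrac12\|x-\beta(x)\psi(u,q)\|^2 .$$

The matrix $I-\psi\nabla\beta^T$ is invertible. So $\nabla_x\Phi_2=0$ implies $x=\beta(x)\psi$. Then $\|x\|\le m_0$, whence $x=\psi(u,q)$ and $\nabla_u\Phi_2=0$. Every stationary point of $\Phi_1+\Phi_2$ in $(x,u)$ thus has $(u,q)\in Z$ and $x=\psi(u,q)$.

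Finally extend $\Phi_1$ and $\Phi_2$ by homogeneity of degree two, with the values $\tfrac12\|u\|^2$ and $\tfrac12\|x\|^2$ at $q=0$. The first equals $\tfrac12\|u\|^2$ when $\|u\|/\|q\|$ is large. The second equals $\tfrac12\|x\|^2$ when $\|(x,u)\|/\|q\|$ is large. Each is therefore smooth away from the origin of its own variables, with bounded Hessian, and so has a Lipschitz gradient. Hence $\Phi=\Phi_1+\Phi_2$ is a potential, and (4.2) gives the conclusion. ∎

**THEOREM 4.2.** *Let $G:R^k\times R^l\to R^k$ be a Brouwer family and let $\varepsilon>0$. There are a closed, convex cone $T$, a symmetric, strictly $T$-copositive matrix $B$, and matrices $E,P$, such that*

$$\|G(Py,q)\|\le\varepsilon\|q\|$$

*for every $q$ and every solution $y$ of* (2.1). *One may require either that*

*(i) $T$ is a pointed cone in $R^{2k+l+1}$ and $B$ is diagonal, or that*

*(ii) $T$ is a nonnegative orthant.*

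Proof. For a strictly copositive $B$, the only solution for $q=0$ is $y=0$. By homogeneity it is enough to consider $q\in\Sigma$.

*(i)* Take $\Phi$ from Theorem 4.1 with $\varepsilon/3$ in place of $\varepsilon$. Write its argument as $\xi=(x,u,r)$. Choose $\lambda$ such that $\lambda-1$ is a Lipschitz constant for $\nabla\Phi$. Then $2\Phi(\xi)+\lambda\|\xi\|^2$ is convex and at least $\|\xi\|^2$. Its square root $\gamma(\xi)$ is homogeneous with convex sublevel sets, so it is convex and Lipschitz. Hence

$$T=\{(s,\xi):s\ge\gamma(\xi)\}$$

is a pointed, closed, convex cone whose section $s=1$ is compact.

For a large constant $\mu$, define $B$ and $E$ by

$$\begin{aligned}\theta_q(s,\xi)&=\tfrac12s^2-\tfrac\lambda2\|\xi\|^2+\tfrac\mu2\|r\|^2-\mu\langle q,r\rangle\\&=\tfrac12\bigl(s^2-\gamma(\xi)^2\bigr)+\Phi(\xi)+\tfrac\mu2\|r\|^2-\mu\langle q,r\rangle,\end{aligned}$$

and put $P(s,\xi)=x$. The first line shows that $B$ is diagonal. On the sphere $\|\xi\|=1$, the function $\Phi$ is bounded, and is positive near $r=0$. So the second line shows that $B$ is strictly $T$-copositive for large $\mu$.

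Let $y=(s,\xi)$ satisfy (2.1), so that $\langle\nabla\theta_q(y),y'-y\rangle\ge0$ for all $y'\in T$. Taking $y'=(\gamma(\xi),\xi)$ gives $s=\gamma(\xi)$. Taking $y'=(\gamma(\xi'),\xi')$ gives

$$\theta_q(y')\ge\theta_q(y)-O(\|\xi'-\xi\|^2).$$

Thus the differentiable function $\Phi(\xi)+\tfrac\mu2\|r\|^2-\mu\langle q,r\rangle$ has zero gradient at $\xi$. In other words, $(x,u)$ is stationary for $r$, and $\mu(q-r)=\nabla_r\Phi(\xi)$. It follows that

$$\|G(x,r)\|\le\tfrac\varepsilon3\|r\|,\qquad\|\xi\|\le c\|r\|,\qquad\|q-r\|\le\frac{\lambda c}{\mu}\|r\|,$$

with $c$ independent of $\mu$. As $\mu\to\infty$, therefore, $r-q\to0$ uniformly and $x$ stays bounded. By uniform continuity we can fix $\mu$ so that

$$\|G(Py,q)\|\le\varepsilon/2 \tag{4.3}$$

for all $q\in\Sigma$ and all solutions $y$.

*(ii)* Let $v_1,v_2,\dots$ be dense in the section $s=1$ of $T$, and let $T_j$ be the cone generated by $v_1,\dots,v_j$. We claim that the required bound holds with $T_j$ in place of $T$ when $j$ is large.

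If not, then for infinitely many $j$ there are $q_j\in\Sigma$ and solutions $y_j$ over $T_j$ with $\|G(Py_j,q_j)\|>\varepsilon$. The equation $y_j^TBy_j=y_j^TEq_j$ and strict $T$-copositivity show that the $y_j$ are bounded. Any limit point $(y,q)$ satisfies

$$y\in T,\qquad\langle By-Eq,y\rangle=0,\qquad\langle By-Eq,v_i\rangle\ge0\ \text{ for all }i .$$

So $y$ solves (2.1) over $T$, contrary to (4.3).

Fix such a $j$, and let $V$ have columns $v_1,\dots,v_j$. If $0\ne\alpha\ge0$, then $0\ne V\alpha\in T$. Hence $V^TBV$ is symmetric and strictly $R^j_+$-copositive. If $\alpha$ solves (2.1) for the data $R^j_+$, $V^TBV$, $V^TE$, then $V\alpha$ solves it for $T_j$, $B$, $E$. The matrices $V^TBV$, $V^TE$ and $PV$ are therefore as required. ∎

We can now prove the main result.

**THEOREM 4.3.** *Let $S$ be a closed, convex cone in $R^n$ and $A$ an $n\times n$ matrix. The following are equivalent.*

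*(a) $A\in J$ and $\deg A=\pm1$.*

*(b) For every $\varepsilon>0$,* (1.1) *has a quadratic model of accuracy $\varepsilon$ on a nonnegative orthant.*

*(c) For every $\varepsilon>0$,* (1.1) *has a quadratic model of accuracy $\varepsilon$ on a pointed cone in $R^{3n+1}$, with $B$ diagonal.*

*(d) For some $\varepsilon<1$,* (1.1) *has a model of accuracy $\varepsilon$ in which $B$, not necessarily symmetric, is strictly $T$-copositive or satisfies* (PS) *over $T$.*

*(e) There are a nonempty, compact, convex set $C\subset R^m$ and continuous maps $F:C\times\Sigma\to R^m$ and $\psi:C\times\Sigma\to R^n$ such that $\|f(\psi(y,q))-q\|<1$ whenever*

$$\langle F(y,q),y'-y\rangle\ge0\quad\text{for all }y'\in C. \tag{4.4}$$

Proof. Assume *(a)*. We may suppose $\varepsilon<1$. Theorem 4.2, applied to the family of Lemma 3.4, gives *(b)* and *(c)*. Each of these implies *(d)*.

Assume *(d)*, and let $f_B$ be the normal map of $B$ over $T$. It has degree $1$ by Lemma 3.1. Lemma 3.3, applied to

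$$G(v,q)=f_B(v)-Eq,\qquad\psi(v,q)=P\,\Pi_Tv,$$

gives *(a)*.

Assume *(b)*, and take a model of accuracy $1/2$. Put $F(y,q)=By-Eq$ and $\psi(y,q)=Py$. Choose $\rho>0$ so that $\langle F(y,q),y\rangle>0$ for $y\in T$, $\|y\|=\rho$ and $q\in\Sigma$. Let $C=\{y\in T:\|y\|\le\rho\}$. Taking $y'=0$ shows that any solution of (4.4) has $\|y\|<\rho$, and it therefore satisfies (2.1). This gives *(e)*.

Finally assume *(e)*. The solutions of (4.4) are the fixed points of the bounded map

$$g(y,q)=\Pi_C\bigl(y-F(\Pi_Cy,q)\bigr).$$

Extend $y-g(y,q)$ and $\psi(\Pi_Cy,q)$ homogeneously from $R^m\times\Sigma$. Because $g$ and $\psi$ are bounded, the extensions are continuous, with values $y$ and $0$ at $q=0$. Lemma 3.3 gives *(a)*. ∎

Theorem 4.2 is not confined to complementarity problems.

**COROLLARY 4.4.** *Let $D\subset R^l$ be compact, let $g:R^k\times D\to R^k$ be bounded and continuous, and let $\varepsilon>0$. There are a program* (2.2) *on an orthant, with $B$ symmetric and strictly copositive, and a matrix $P$, with the following property. For every $a\in D$, every Kuhn-Tucker point $y$ for $q=(a,1)$ satisfies $\|Py-g(Py,a)\|\le\varepsilon$.*

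Proof. For $q=(a,1)/\omega$, where $\omega=\|(a,1)\|$, put $\hat g(x,q)=g(\omega x,a)/\omega$. Extend $\hat g$ continuously to $R^k\times\Sigma$ with a bound $\|\hat g\|\le m_0$. Let $\beta:R^k\to[0,1]$ be continuous, compactly supported, and equal to $1$ for $\|x\|\le m_0+1$.

The homogeneous extension $G$ of $x-\beta(x)\hat g(x,q)$ is a Brouwer family. If $\|G(x,(a,1))\|<\omega$, then $\|x/\omega\|<m_0+1$, and so $G(x,(a,1))=x-g(x,a)$. Since $\omega$ is bounded on $D$, Theorem 4.2 with a sufficiently small error gives the result. ∎

**REMARK 4.5.** The proof in [14] is a reduction of the kind in *(e)*. So the class $J$ is forced by that method of proof, and no continuous variant of it reaches a degree other than $\pm1$. For example, the matrix $A_\Gamma$ of a triangle has degree $-2$. Its problem is solvable for every $q$, but it satisfies none of *(b)*–*(e)*.

For $S=R^n_+$, an $\varepsilon$-solution often determines an exact one. Let $O$ be a closed orthant containing an $\varepsilon$-solution $x$. If $q$ is farther than $\varepsilon\|q\|$ from the boundary of the complementary cone $f(O)$, then $q\in f(O)$, and one linear system gives a solution of (1.1).

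## 5. Sharpness of the reduction

The condition $\varepsilon>0$ in Theorem 4.3 *(b)* and *(c)* cannot be omitted, even for a strictly copositive matrix.

**THEOREM 5.1.** *Let $S=R^4_+$ and*

$$A=\begin{bmatrix}1&2&3&1\\2&1&1&3\\1&1&1&1\\1&1&1&1\end{bmatrix}.$$

*Then $A\in J$ and $\deg A=1$. However, there do not exist a potential $\Phi$ and a homogeneous map $\psi$ with $f(\psi(y,q))=q$ at all stationary points. In particular,* (1.1) *has no quadratic model of accuracy $0$ on any cone.*

Proof. The first assertion follows from Lemma 3.1, and the last follows from the second by Lemma 3.5. Suppose that $\Phi$ and $\psi$ exist, and put $G=\nabla_y\Phi$. By Lemma 3.3, $M=(G,\psi)$ has degree $\pm1$. We shall show that its degree is $0$.

On the open set $O=\{x:x_3>0,\ x_4>0\}$, write

$$\sigma=\max(x_1,0)+\max(x_2,0)+x_3+x_4,\qquad s=x_3-x_4 .$$

There

$$f(x)=\bigl(2\sigma+s-|x_1|,\ \ 2\sigma-s-|x_2|,\ \ \sigma,\ \ \sigma\bigr). \tag{5.1}$$

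Let $x^*=(1,1,1,1)$ and $q^*=f(x^*)=(7,7,4,4)$. The solutions of $f(x)=q^*$ in $O$ are given by

$$|x_1|+|x_2|=2,\qquad s=|x_1|-1,\qquad\sigma=4 .$$

These equations force $x_3,x_4\ge\tfrac12$. They define a compact closed polygon $K\subset O$, which projects bijectively onto the square $|x_1|+|x_2|=2$. By (5.1), there is no solution in $O$ when $q_3\ne q_4$.

Let $Z$ be the set of points $y$, stationary for $q^*$, with $\psi(y,q^*)\in K$. For stationary points this condition is equivalent to $\psi(y,q^*)\in O$. So $Z$ is open and closed in the compact set of all points stationary for $q^*$.

Put $O'=\{x\in O:(x_1,x_2)\ne0\}$. Choose a bounded open $W\supset Z$ whose closure contains no other point stationary for $q^*$, and such that $\psi(\overline W,q)\subset O'$ for all $q$ near $q^*$. The hypotheses of Lemma 3.6 then hold with $e=(0,0,0,1)$.

Every solution of $M(y,q)=(0,x^*)$ has $q=q^*$ and $y\in Z$. Hence $\deg M$ is the degree of $M$ at $(0,x^*)$ on $W\times V$, where $V$ is any small neighbourhood of $q^*$. Define

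$$\Theta:O'\to S^1\times R^3,\qquad\Theta(x)=\bigl(\alpha(x),f_1(x),f_2(x),f_3(x)\bigr),$$

where $S^1$ is the circle and $\alpha(x)$ is the polar angle of $(x_1,x_2)$.

The value $\Theta(x^*)$ is taken only at $x^*$. Moreover, $\Theta$ is a diffeomorphism near $x^*$. Indeed, the common kernel of the first three rows of $A$ is spanned by $(2,-2,1,-1)$, and the derivative of $\alpha$ at $x^*$ does not vanish on this vector. So $(G,\Theta\circ\psi)$ has degree $\pm1$ on $W\times V$ at $(0,\Theta(x^*))$.

Where $G=0$, we have $f_i(\psi(y,q))=q_i$. A linear homotopy therefore replaces the last three components of this map by $q_1,q_2,q_3$ without changing the preimage of the value in question. Use $q_1,q_2,q_3$ and $t=q_4-q_3$ as coordinates on $V$. The reduction property of the degree shows that

$$(y,t)\mapsto\bigl(G(y,q^*+te),\ \alpha(\psi(y,q^*+te))\bigr)$$

has degree $\pm1$ on $W\times(-\tau,\tau)$ at $(0,\pi/4)$, for small $\tau>0$.

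By Lemma 3.6 the first component can be deformed, without zeros on the boundary, into a map with no zeros at all. The degree is therefore $0$, a contradiction. ∎

Next we consider the size of the program. The compactness argument in Theorem 4.2 *(ii)* shows that a sufficiently small perturbation of $B$, $E$ and $P$ turns a quadratic model of accuracy $1/4$ into one of accuracy $1/2$. Rational models of accuracy $1/2$ therefore exist under the conditions of Theorem 4.3.

**THEOREM 5.2.** *Suppose that every integer $J$-matrix of degree $\pm1$ over a nonnegative orthant has a rational quadratic model of accuracy $1/2$ on an orthant, whose encoding length is bounded by a fixed polynomial in that of the matrix. Then the polynomial hierarchy collapses to $\Sigma_2^p$.*

Proof. Vavasis [18] proved that it is in NP to decide whether a rational quadratic function takes a value at most a given rational number on a rational polyhedron. Rational data $B,E,P$, with $B$ symmetric, fail to be a quadratic model of accuracy $1/2$ exactly when one of the following holds.

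1. We have $y^TBy\le0$ at some point of the standard simplex.
2. Some solution $(y,q)$ of (2.1) satisfies, after scaling, $\tfrac14\|q\|^2-\|f(Py)-q\|^2\le-1$.

Once a complementary pattern for (2.1) and a sign pattern for $Py$ have been guessed, both are questions of Vavasis's kind. So the property of being such a model is in co-NP. By the hypothesis, Theorem 4.3 and Lemma 3.1, the set of graphs with $d(\Gamma)=\pm1$ belongs to $\Sigma_2^p$.

Take a formula in conjunctive normal form with $v$ variables and $N_0$ satisfying assignments. Roune and Sáenz-de-Cabezón [16, proof of Theorem 1] construct from it, in polynomial time, a graph with $d=(-1)^vN_0$.

The value of $d$ is multiplicative under disjoint unions. On the join of $\Gamma_1$ and $\Gamma_2$ it is $d(\Gamma_1)+d(\Gamma_2)-1$, and on the complete graph with $j$ vertices it is $1-j$. Thus $d$ can be replaced by $-d$, $-2d$ or $d-1$ by adding at most three vertices. Hence any integer $N$ is the value of $d$ on an easily constructed graph with $O(\log(|N|+2))$ vertices.

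Given the formula and an integer $N$, we can therefore construct in polynomial time a graph with

$$d=1+3(N_0-N).$$

This equals $\pm1$ exactly when $N=N_0$. So the correctness of a proposed count of satisfying assignments is in $\Sigma_2^p$. Guessing all oracle answers together gives $\mathrm P^{\#\mathrm P}\subset\Sigma_2^p$. By Toda's theorem [17], $\mathrm P^{\#\mathrm P}$ contains the polynomial hierarchy. ∎

**REMARK 5.3.** Theorem 4.3 is an existence statement and does not provide an efficient algorithm. In part *(c)* the dimension is small because the complexity has moved into the cone.

The matrix of Theorem 5.1 satisfies (PS), so the variational inequality of [14] solves its problem exactly. Fixed point formulations and coercive minimisation formulations thus have the same reach for every positive error, but not for error zero. We have not determined which matrices have quadratic models of accuracy $0$.

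## References

[1] R.W. Cottle, J.-S. Pang and V. Venkateswaran, "Sufficient matrices and the linear complementarity problem", *Linear Algebra Appl.* 114/115 (1989), 231-249.

[2] Y.M. Eliashberg and N.M. Mishachev, "Wrinkling of smooth mappings II. Wrinkling of embeddings and K. Igusa's theorem", *Topology* 39 (2000), 711-732.

[3] Y.M. Eliashberg and N.M. Mishachev, "Holonomic approximation and Gromov's h-principle", arXiv:math/0101196. See also their *Introduction to the h-principle*, Chapter 3 (American Mathematical Society, Providence, 2002).

[4] F. Facchinei and J.-S. Pang, *Finite-dimensional variational inequalities and complementarity problems* (Springer, New York, 2003).

[5] F. Facchinei and J. Soares, "A new merit function for nonlinear complementarity problems and a related algorithm", *SIAM J. Optim.* 7 (1997), 225-247.

[6] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, "The complexity of computing KKT solutions of quadratic programs", arXiv:2311.13738.

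[7] S. Govindan, R. Laraki and L. Pahl, "On sustainable equilibria", *J. Econom. Theory* 213 (2023), 105736.

[8] M.S. Gowda, "Applications of degree theory to linear complementarity problems", *Math. Oper. Res.* 18 (1993), 868-879.

[9] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations", *Acta Math.* 115 (1966), 271-310.

[10] R. Howe and R. Stone, "Linear complementarity and the degree of mappings", *Homotopy methods and global convergence*, 179-223 (Plenum, New York, 1983).

[11] S. Karamardian, "Generalized complementarity problem", *J. Optimization Theory Appl.* 8 (1971), 161-168.

[12] S. Karamardian, "The complementarity problem", *Math. Programming* 2 (1972), 107-129.

[13] J.W. Milnor, *Topology from the differentiable viewpoint* (University Press of Virginia, Charlottesville, 1965).

[14] J. Parida and B. Sahoo, "A note on generalised linear complementarity problems", *Bull. Austral. Math. Soc.* 18 (1978), 161-168.

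[15] S.M. Robinson, "Normal maps induced by linear transformations", *Math. Oper. Res.* 17 (1992), 691-714.

[16] B.H. Roune and E. Sáenz-de-Cabezón, "Complexity and algorithms for Euler characteristic of simplicial complexes", *J. Symbolic Comput.* 50 (2013), 170-196; arXiv:1112.4523.

[17] S. Toda, "PP is as hard as the polynomial-time hierarchy", *SIAM J. Comput.* 20 (1991), 865-877.

[18] S.A. Vavasis, "Quadratic programming is in NP", *Inform. Process. Lett.* 36 (1990), 73-77.
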